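# The Value of Hindsight in Time Series Instrumental Variables: Efficiency Bounds When Compliance Responds to Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much power is gained by locating an instrument's complier periods after the fact, when those periods may respond to past structural shocks. We work in the Gaussian limit experiment with one instrument and known error covariance. Feedback is measured by the number $k$ of dates at which the planned path of the first stage is revised. First, for $m$ rare but detectable complier episodes on a known calendar, we derive the exact asymptotic minimax power for every limit of $k/\sqrt m$. It falls from the power of an oracle who knows the compliers to a real-time bound, which it reaches at a finite value of $k/\sqrt m$. A test that Winsorizes the observations selected with hindsight attains it. In this design, any test with oracle power at all local alternatives has size tending to one once $k$ is a positive multiple of $\sqrt m$. Second, for a general family of complier sets, under growth conditions on identification strength and on $k$, the effective concentration parameter is the oracle's minus twice the Shannon capacity of the family. Finally, we evaluate this bound for episodes with unknown dates and show that, when they are rare but detectable, the threshold is again $\sqrt m$.

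**JEL Classification**: C12, C26, C32.

## 1 Introduction

In time series applications an instrument often moves the treatment in some periods and not in others. Casini, McCloskey, Rolla and Pala (2025), henceforth CMRP, document this pattern and show that the complier periods can be identified from local comparisons. They propose running identification-robust tests on the subsample in which the first stage looks strongest. That subsample is chosen with hindsight, since whether a date is kept depends on evidence that arrives after it.

Their inference theory treats the true subsample as nonrandom. The regimes in their application, however, include a financial crisis and a spell at the zero lower bound, and such regimes are outcomes of earlier shocks. Two questions remain open. How much power can be gained by locating the compliers? How much of the gain survives when compliance responds to shocks?

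This paper makes three contributions, all in the Gaussian limit experiment with one instrument and a known, constant error covariance. First, we derive the exact trade-off between power and robustness to feedback for rare, detectable episodes on a known calendar. Second, we obtain the efficiency bound for general families of complier sets when feedback is large enough. Third, we locate the threshold between harmless and harmful feedback for the family that CMRP search over.

The mechanism is survivorship. An episode of compliance becomes visible only after it has lasted for some time. Suppose that a policy maker abandons an intervention whose first results disappoint. The abandoned episodes look like noise. The episodes found with hindsight are therefore survivors, and their opening stretches are biased, although the instrument is valid at every date.

Our first result quantifies this. Let there be $m$ episodes, and let $\lambda\in(0,1)$ be the fraction of an episode that passes before it can be detected. Require correct size whenever the first stage is revised at most $\rho\sqrt m$ times. At the alternative where the oracle's noncentrality is $h$, the best test retains the share
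$$1-\lambda+\lambda\,\mathbb E\min(\xi^2,b^2)$$
of the oracle's information. Here $\xi$ is standard normal and $b$ solves $h\sqrt\lambda\,\mathbb E(|\xi|-b)_+=\rho$, with $b=0$ if there is no solution. Hindsight is thus free when $\rho=0$ and worthless when $\rho\ge h\sqrt\lambda\,\mathbb E|\xi|$. Identifying the compliers is not enough to reach the oracle. In this design all but a vanishing share of them are identified, and only a vanishing share of episodes responds to shocks.

Our second result needs no calendar and no rarity. Let $\mu^2$ be the oracle's concentration parameter, and let $C$ be the largest amount of information, in nats, that the data can carry about the complier set. If $\mu^2-2C$ is of larger order than $\mu$, and enough revisions are allowed, the effective concentration parameter is
$$\Lambda=\mu^2-2C .$$
Each nat that has to be learned about who complies costs two units of first-stage strength. Our third result evaluates $\Lambda$ for unions of episodes of a minimal length. When these are rare but detectable, the threshold for $k$ is again of order $\sqrt m$.

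Magnusson and Mavroeidis (2014) and Antoine and Boldea (2018) exploit exogenous changes in the first stage, and Abadie, Gu and Shen (2024) select subsamples in cross sections. The validity argument in CMRP builds on the conditioning of Moreira (2003). Mikusheva and Sun (2022) determine when an unstructured first stage is too weak to be learned. Gonçalves et al. (2024) show that endogenous states affect what local projections estimate.

Under unrestricted feedback, the use of predetermined instruments is classical (Hansen, 1985; Chamberlain, 1992). Bonhomme, Dano and Graham (2025) measure the resulting loss in short panels, and Chen and Andrews (2023) study optimal conditional inference in adaptive experiments. In our problem the object that adapts is latent, and the amount of adaptation is limited. Over the intermediate range of $\rho$, hindsight selection is invalid and the real-time bound can be beaten.

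Several of our tools come from elsewhere.

- Clipped scores and their calibration on shrinking neighborhoods are due to Huber (1965) and Rieder (1978). See Armstrong and Kolesár (2021) for bias-aware inference. What is new here is that feedback contaminates only the undetectable stretch of an episode, and can contaminate it exactly in Huber's least favorable way.
- The length of that stretch is the familiar detection delay (Lorden, 1971). Square-root thresholds for adaptive interference appear in Lichtenstein, Linial and Saks (1989).
- Duncan (1970) relates filtering to mutual information, and No and Weissman (2014) show that minimax filtering regret equals capacity. They do not treat tests.
- Spending a fixed variance through predictable weights goes back to Fisher (1998). See also Hadad et al. (2021).

Section 2 presents the framework. Section 3 derives the efficiency frontier. Section 4 treats general families of complier sets, and Section 5 concludes. The Appendix contains the proofs.

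## 2 Statistical Framework

### 2.1 The Model

Consider
$$Y_i=\beta D_i+u_i,\qquad D_i=\vartheta_iZ_i+e_i,\qquad i=1,\dots,T,$$
where the strength $\vartheta_i$ of the instrument is determined before date $i$. Dates with $\vartheta_i>0$ are compliers. Let $\Sigma$ be the covariance matrix of $Z_i(u_i+\beta e_i,e_i)'$, and let $a$ be the unit vector in the direction of $\Sigma^{-1/2}(\beta,1)'$. We model the partial sums $y(t)=T^{-1/2}\Sigma^{-1/2}\sum_{i\le tT}Z_i(Y_i,D_i)'$ by
$$dy(t)=\theta(t)\,a\,dt+dW(t),\qquad t\in[0,1].\tag{2.1}$$
Here $W$ is a standard bivariate Brownian motion and $\theta$ is the rescaled first stage. If $Z_i=\pm1$ and the errors are i.i.d. Gaussian and independent of the instruments, (2.1) is exact at the sampling dates. Otherwise it is the usual weak-instrument approximation. All our results concern (2.1).

We test $H_0:\beta=\beta_0$ against $\beta>\beta_0$. Let $a_0$ be the value of $a$ at $\beta_0$ and put $N_2=a_0'y$. Let $N_1$ be the orthogonal coordinate, which is a positive multiple of the partial sums of $Z_i(Y_i-\beta_0D_i)$. Then
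$$dN_1=\delta\,\theta\,dt+dB_1,\qquad dN_2=\gamma\,\theta\,dt+dB_2,\qquad \delta^2+\gamma^2=1,\tag{2.2}$$
where $B_1$ and $B_2$ are independent Brownian motions and $\delta$ has the sign of $\beta-\beta_0$. At the local alternatives considered below, $\gamma=\sqrt{1-\delta^2}$. These are the process versions of the two statistics in Section 6 of CMRP, who select the subsample with $N_2$ and test with $N_1$.

### 2.2 Feedback and Efficiency

Let $\mathscr F_t$ be generated by $W$ up to time $t$ and by an independent random element, which represents unobserved exogenous forces. The first stage $\theta$ is bounded and progressively measurable.

**Definition 2.1** (Revisions). The first stage has at most $k$ revisions if there are stopping times $0=\tau_0\le\dots\le\tau_{k+1}=1$ and paths $\theta^0,\dots,\theta^k$, called plans, such that $\theta^j$ is $\mathscr F_{\tau_j}$-measurable and $\theta=\theta^j$ on $[\tau_j,\tau_{j+1})$. We write $\mathcal H_k$ for the set of null laws of $y$ with at most $k$ revisions, and $\mathcal H_\infty$ for the set of all null laws.

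A plan may contain any number of breaks, and it may be arbitrarily weak or zero. Only changes of plan are counted. The exogenous first stage of CMRP corresponds to $k=0$. A central bank that withdraws forward guidance after seeing how markets reacted to it makes one revision.

The *size* of a test $\phi$ is $\sup_{Q\in\mathcal H_k}\mathbb E_Q\phi$. Its *guaranteed power* is the infimum of its power at $\delta$ over nonrandom first stages $\theta=c\mathbf 1_S$, where $S$ ranges over a family $\mathcal S$ of complier sets. The smallest sets in $\mathcal S$ have measure $\pi$, and
$$\mu^2=c^2\pi$$
is their concentration parameter. Limits are taken along sequences of designs $(c,\mathcal S,k,\delta)$. We write $z=\Phi^{-1}(1-\alpha)$ and let $\xi$ denote a standard normal variable.

**Definition 2.2** (Efficiency bound). The number $\Gamma$ is the efficiency bound if both of the following hold.

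(a) Some sequence of tests has size at most $\alpha+o(1)$ and guaranteed power at least $\Phi(\sqrt\Gamma-z)-o(1)$.

(b) For every $\alpha'\in(0,1)$, every sequence of tests with size at most $\alpha'+o(1)$ has guaranteed power at most $\Phi(\sqrt\Gamma+\Phi^{-1}(\alpha'))+o(1)$.

By the Neyman–Pearson lemma, (b) always holds with $\Gamma=\lim\delta^2\mu^2$. This is the bound for an oracle who knows $S$.

## 3 The Efficiency Frontier under Limited Feedback

Divide $[0,1]$ into $n=1/\epsilon$ cells of length $\epsilon$. Let $\kappa=c^2\epsilon$ be the concentration parameter of one complier cell.

**Assumption 3.1** (Rare but detectable episodes). $\pi=m\epsilon$ for an integer $m$. Moreover $m\to\infty$, $\pi\to0$ and $2\log(1/\pi)/\kappa\to\lambda\in(0,1)$.

A cell stands out from the noise once its accumulated concentration parameter exceeds $2\log(1/\pi)$. Hence $\lambda$ is the fraction of an episode that passes before detection. Since $\lambda<1$, the compliers can be identified with a number of errors that is $o(m)$.

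**Assumption 3.2** (Known calendar). $\mathcal S$ consists of all unions of at least $m$ cells.

Let $\psi_b(x)=\max(-b,\min(x,b))$. For $h>0$ and $\rho\in[0,\infty]$, let $b=b(h,\lambda,\rho)\in[0,\infty]$ solve
$$h\sqrt\lambda\;\mathbb E(|\xi|-b)_+=\rho,\tag{3.1}$$
with $b=0$ if $\rho\ge h\sqrt\lambda\,\mathbb E|\xi|$ and $b=\infty$ if $\rho=0$.

We first describe the test. Put
$$x=\sqrt{2\log(1/\pi)}+\kappa^{1/4},\qquad \bar\lambda=\frac{(x+\kappa^{1/4})^2}{\kappa},\qquad m'=\lfloor m-m/\kappa\rfloor,$$
so that $\bar\lambda\to\lambda$. Let $\bar b=b(h,\bar\lambda,\max(k,1)/\sqrt m)$ and $\bar v=1-\bar\lambda+\bar\lambda\,\mathbb E\psi_{\bar b}(\xi)^2$.

Call the first fraction $\bar\lambda$ of a cell its *opening*. A cell raises an *alarm* if the standardized increment of $N_2$ over its opening exceeds $x$. Let $X_j$ and $R_j$ be the standardized increments of $N_1$ over the opening and over the rest of cell $j$. The *Winsorized test* rejects if there are at least $m'$ alarms and
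$$\mathcal T=\frac1{\sqrt{m'}}\sum_{\text{first }m'\text{ alarms}}\Big[\sqrt{1-\bar\lambda}\,R_j+\sqrt{\bar\lambda}\,\psi_{\bar b}(X_j)\Big]\;>\;z\sqrt{\bar v}+\frac{\sqrt{\bar\lambda}\,\bar b\,k}{\sqrt{m'}}.\tag{3.2}$$
The term $R_j$ follows the alarm and enters as in the Anderson–Rubin (1949) statistic. The term $X_j$ is selected with hindsight and is clipped.

**Theorem 3.1.** *Let Assumptions 3.1–3.2 hold, $\delta=h/\mu$ and $k/\sqrt m\to\rho\in[0,\infty]$. The efficiency bound is*
$$\Gamma=h^2\big\{1-\lambda+\lambda\,\mathbb E\min(\xi^2,b^2)\big\},\qquad b=b(h,\lambda,\rho),\tag{3.3}$$
*and the Winsorized test attains it.*

The two halves of the theorem use very different nulls. The test controls size whatever the shape and strength of the plans. The converse needs only plans that are unions of cells at one level. Its revisions switch a single cell on or off, once, in response to the shocks observed earlier in that cell.

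Table 1 shows the share of the opening stretches' information that remains usable. With $m=100$, $\lambda=1/2$ and $h=2.5$, the asymptotic formula says that about three revisions remove half of the value of hindsight and about fourteen remove all of it.

**Table 1: The efficiency frontier**

| $\rho/(h\sqrt\lambda)$ | 0 | 0.017 | 0.059 | 0.167 | 0.396 | $\ge0.798$ |
|---|---|---|---|---|---|---|
| $b$ | $\infty$ | 2 | 1.5 | 1 | 0.5 | 0 |
| $\mathbb E\min(\xi^2,b^2)$ | 1 | 0.92 | 0.78 | 0.52 | 0.19 | 0 |

Now consider the *hindsight test*. It keeps the $m$ cells with the largest increments of $N_2$ and applies the one-sided Anderson–Rubin test to them. This is the selection principle of CMRP, in signed form, applied to unions of $m$ cells.

**Corollary 3.1.** *Let Assumptions 3.1–3.2 hold.*

*(i) The hindsight test has size exactly $\alpha$ over $\mathcal H_0$. For every $h>0$, its guaranteed power at $\delta=h/\mu$ tends to $\Phi(h-z)$.*

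*(ii) If $k/\sqrt m\to\rho>0$, every sequence of tests with this power property has size tending to one over $\mathcal H_k$.*

Part (ii) does not contradict the validity theorem of CMRP, which assumes no feedback. It shows that no other selection rule or critical value can keep oracle power without an assumption that limits feedback.

The Winsorized test also has a LATE interpretation. Suppose that effects vary over time but no complier has an effect above $\beta_0$, so that $N_1$ has a nonpositive drift. Since $\mathcal T$ is increasing in the increments of $N_1$, the size proof is unchanged as long as the drift of $N_2$ has at most $k$ revisions.

## 4 General Families of Complier Sets

### 4.1 The Capacity Bound

Let $\mathcal S$ be any family of sets of measure $\pi$, each a union of at most $m$ intervals. Let $P_S$ be the law of a scalar Brownian motion with drift $c\mathbf 1_S$. For a finitely supported prior $\Pi$, put $P_\Pi=\sum_S\Pi(S)P_S$. Define
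$$C=\sup_\Pi\sum_S\Pi(S)\,\mathrm{KL}(P_S\|P_\Pi),\qquad\Lambda=\mu^2-2C.$$
The sum is the mutual information between the complier set and the data, so $C$ is a Shannon capacity. Since $\mathrm{KL}(P_S\|P_\emptyset)=\mu^2/2$, we also have
$$\Lambda=2\inf_\Pi \mathrm{KL}(P_\Pi\|P_\emptyset).\tag{4.1}$$
Keeping only the endpoint of the path shows that $\Lambda\ge\pi\mu^2$, the concentration parameter of the full sample.

**Assumption 4.1** (Learnable first stage). $\mu\to\infty$ and $\Lambda/\mu\to\infty$.

This holds, for example, whenever $\pi\mu\to\infty$.

We construct a single instrument in real time. Let $\Pi$ be the nearly capacity-achieving prior of Lemma A.2. Draw $S$ from $\Pi$, and draw $a$ uniformly from $\lceil4\mu\rceil$ equally spaced unit vectors. Let $L(t)$ be the resulting likelihood ratio of $y$ up to $t$ against $\theta=0$, and let $f(t)$ be the posterior mean of $\theta(t)a$. Put
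$$r(t)=\Lambda-\sqrt{\Lambda\mu}-2\log L(t),\qquad\sigma=\inf\{t:r(t)\le1\},\qquad V(t)=\exp\Big(-\int_0^t\frac{|f|^2}{r}\Big).$$
Set $w=|f|\sqrt{V/r}$ before $\sigma$, so that $\int_0^tw^2=1-V(t)$. If $\sigma<1$, set $w=\sqrt{V(\sigma)/(1-\sigma)}$ from $\sigma$ on. The *real-time test* rejects if $\sigma<1$ and $\int_0^1w\,dN_1>z$.

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(i) The real-time test has size at most $\alpha$ over $\mathcal H_\infty$. With probability tending to one, $\sigma<1$ and $\int w\theta\ge(1-o(1))\sqrt\Lambda$. This holds uniformly in $\beta$ and in nonrandom $\theta$ such that $\theta\ge c\mathbf 1_S$ for some $S\in\mathcal S$.*

*(ii) Suppose that $\delta\sqrt\Lambda\to h\in(0,\infty)$ and*
$$\frac{k}{\mu^3/\Lambda+m/\mu}\to\infty.\tag{4.2}$$
*Then the efficiency bound is $h^2$, and the real-time test attains it. The converse uses only nulls whose plans have the form $\gamma c\mathbf 1_S$ with $S\in\mathcal S$.*

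The weight $w$ is nonnegative and does not depend on $\beta_0$. The procedure is therefore ordinary just-identified inference with the instrument $wZ$, whose concentration parameter is at least $\Lambda$ to first order.

Suppose that each episode carries a bounded amount of information, so that $\Lambda$, $\mu^2$ and $m$ are of the same order. Then (4.2) reads $k/\sqrt m\to\infty$. A vanishing share of responsive breaks again costs as much as unrestricted feedback.

### 4.2 Episodes with Unknown Dates

CMRP search over unions of intervals of length at least $\epsilon$. Let $\mathcal S(\epsilon,\pi)$ be the family of such unions with total measure $\pi=m\epsilon$, with no further limit on the number of intervals. As before, $\kappa=c^2\epsilon$.

**Proposition 4.1.** *For $\mathcal S(\epsilon,\pi)$, uniformly in integers $m\ge1$, $\pi\in(0,1]$ and $\kappa\ge2$,*
$$\frac{\Lambda}{\mu^2}=\Big(1-\frac{2\log(1/\pi)}{\kappa}\Big)_++O(\kappa^{-1/2}).$$

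Each episode thus pays a fixed cost of about $2\log(1/\pi)$ for being found. If compliers are common and episodes are long, the cost is negligible and the real-time test matches the oracle. If they are rare, the amount of feedback matters.

**Theorem 4.2.** *Let Assumption 3.1 hold, $\delta=h/\mu$ and $k/\sqrt m\to\rho$. Let $\mathcal S$ consist of all unions of intervals of length at least $\epsilon$ with total measure at least $\pi$.*

*(i) If $\rho=0$, the efficiency bound is $h^2$.*

*(ii) If $\rho\ge h\sqrt\lambda\,\mathbb E|\xi|$, the efficiency bound is $h^2(1-\lambda)$.*

*(iii) For every $\rho$, part (b) of Definition 2.2 holds with $\Gamma$ as in (3.3).*

For intermediate $\rho$ and unknown dates, we do not claim that (3.3) is attainable.

## 5 Conclusions

Locating the compliers and using them for inference are different problems once compliance responds to shocks. For $m$ rare but detectable episodes, hindsight is free with $o(\sqrt m)$ revisions and worthless beyond an explicit multiple of $\sqrt m$. On a known calendar, the optimal test in between clips the observations that precede detection. For general families, under our growth conditions, feedback reduces the concentration parameter by twice the capacity of the family.

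The tests take the family and the strength $c$ as inputs, and the Winsorized test also takes $k$ and $h$. Adaptation to these inputs and time-varying error covariances are not treated here. The exact frontier for bounded $\kappa$ remains open.

## Appendix: Mathematical Proofs

### A.1 Preliminary Lemmas

We use the following filtering fact (Liptser and Shiryaev, 2001, Chapter 7). Suppose that the drift of $y$ is drawn from a finitely supported prior, with posterior mean $f$. Then the likelihood ratio against Wiener measure is $\exp(\int f'dy-\frac12\int|f|^2)$, and $y-\int f$ is a Brownian motion in the filtration of $y$.

**Lemma A.1.** *Suppose that $\log(dP/dQ)\Rightarrow\mathscr N(\Gamma/2,\Gamma)$ under $P$, with $\Gamma>0$. Then $P$ and $Q$ are mutually contiguous. Moreover, $\mathbb E_Q\phi\le\alpha'+o(1)$ implies $\mathbb E_P\phi\le\Phi(\sqrt\Gamma+\Phi^{-1}(\alpha'))+o(1)$.*

This is Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) combined with the Neyman–Pearson lemma.

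**Lemma A.2.** *In the setting of Section 4.1 there is a finitely supported prior $\Pi$ such that*
$$F(x)=\log\sum_{S}\Pi(S)\exp\Big(c\int_Sdx-\frac{\mu^2}2\Big)$$
*has the following properties. For every $S\in\mathcal S$, $\mathrm{Var}_SF\le\mu^2$ and $\mathbb E_SF\ge\Lambda/2-1$. For $S$ in the support of $\Pi$, $\mathbb E_SF\le\Lambda/2+1$.*

*Proof.* The functions $c\mathbf 1_S$ are totally bounded in $L^2$. Choose a finite $\mathcal S_0\subset\mathcal S$ that gives a $1/\mu$-net and has capacity $C_0\ge C-1$. Let $\Pi$ attain $C_0$.

The derivative of the mutual information at $\Pi$, toward the point mass at $S$, is $\mathrm{KL}(P_S\|P_\Pi)-C_0$. Hence $\mathrm{KL}(P_S\|P_\Pi)\le C_0$ on $\mathcal S_0$, with equality on the support of $\Pi$ (cf. Gallager, 1968, Theorem 4.5.1). Since $\mathbb E_SF=\mu^2/2-\mathrm{KL}(P_S\|P_\Pi)$, we get $\mathbb E_SF\ge\Lambda/2$ on $\mathcal S_0$, and the stated upper bound on the support.

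Adding a drift $g$ to $x$ changes $F$ by at most $\mu\|g\|_{L^2}$. This extends the lower bound to $\mathcal S$ at a cost of one. It also gives the variance bound, by the Gaussian Poincaré inequality. $\square$

### A.2 Proof of Theorem 3.1

Note that $m'/m\to1$, $\bar b\to b$ and $\bar v\to v=\Gamma/h^2$. If $\rho=\infty$, then $\bar b=0$ eventually. Otherwise $k=O(\sqrt m)$.

**Step 1: size.** Take any sequence of laws in $\mathcal H_k$, so that $N_1=B_1$. Append $m'$ fictitious cells with independent noise, each of which raises an alarm. This defines $\mathcal T$ on every path and does not change it on paths where the test can reject.

Let $A_j$ be the alarm indicator of cell $j$. Let $G_j$ indicate that fewer than $m'$ alarms precede cell $j$. Let $A_j^0$ be the alarm that $B_2$ would produce if the plan in force at the start of cell $j$ were followed throughout its opening, with $A_j^0=1$ in fictitious cells.

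The indicators $A_j$ and $A_j^0$ differ only if a revision falls in cell $j$. This happens for at most $k$ cells. Therefore
$$\mathcal T\le M+\frac{\sqrt{\bar\lambda}\,\bar b\,k}{\sqrt{m'}},\qquad M=\frac1{\sqrt{m'}}\sum_jG_j\Big[\sqrt{\bar\lambda}\,A_j^0\,\psi_{\bar b}(X_j)+\sqrt{1-\bar\lambda}\,A_jR_j\Big].$$

Condition on the past at the start of cell $j$ and on the increments of $B_2$ over its opening. Then $G_jA_j^0$ is known and $X_j$ is standard normal. Next condition on the past at the end of the opening. Then $G_jA_j$ is known and $R_j$ is standard normal. These $\sigma$-fields are nested, so $M$ is a martingale with two steps per cell.

We have $\sum G_jA_j=m'$ and $|\sum G_jA_j^0-m'|\le k$. Since either $\bar b=0$ or $k=O(\sqrt m)$, the conditional variances sum to $\bar v+o(1)$ and the conditional fourth moments sum to $O(1/m)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $M\Rightarrow\mathscr N(0,v)$. The rejection probability is thus at most $\alpha+o(1)$.

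**Step 2: power.** Take any sequence $S\in\mathcal S$. In a complier cell the alarm statistic has mean $\gamma(x+\kappa^{1/4})=x+\kappa^{1/4}-o(1)$. The cell is therefore missed with probability at most $e^{-\sqrt\kappa/3}$ eventually. Any other cell raises an alarm with probability at most $e^{-x^2/2}\le\pi e^{-\sqrt\kappa/2}$.

By Markov's inequality, with probability tending to one, the false alarms and the misses among the first $m$ complier cells number at most $m/\kappa$. There are then at least $m'$ alarms, and all but $o(m)$ of the first $m'$ are compliers.

The alarms depend on $N_2$, which is now independent of $N_1$. In complier cells, $X_j$ and $R_j$ have means $h\sqrt{\bar\lambda/m}$ and $h\sqrt{(1-\bar\lambda)/m}$. Also $\mathbb E\psi_b(\xi+s)=s\,\mathbb E\xi\psi_b(\xi)+O(s^2)$ as $s\to0$, uniformly in $b$. Hence
$$\mathcal T\Rightarrow\mathscr N\big(h\{1-\lambda+\lambda\,\mathbb E\xi\psi_b(\xi)\},\,v\big).$$

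Suppose that $0<b<\infty$. The identity $\mathbb E\xi\psi_b(\xi)=\mathbb E\psi_b(\xi)^2+b\,\mathbb E(|\xi|-b)_+$ and (3.1) show that the mean equals $hv+\sqrt\lambda\,b\rho$. The last term in (3.2) tends to $\sqrt\lambda\,b\rho$.

If $b=0$ or $b=\infty$, the mean is $hv$ and that term tends to zero. For $b=0$ with $\rho<\infty$ this is because $\bar b\to0$. For $b=\infty$ it is because $\bar b\,\mathbb E(|\xi|-\bar b)_+\to0$. In all cases the power tends to $\Phi(h\sqrt v-z)$.

**Step 3: a least favorable null.** Fix $\lambda'\in(0,\lambda)$. From now on, the opening is the first fraction $\lambda'$ of a cell, and $X$ and $R$ are defined accordingly.

Let each cell be planned on, independently, with probability $\pi'=\pi(1+m^{-1/4})$. At least $m$ cells are on with probability tending to one. Let $P$ be the alternative under this prior, so that guaranteed power is at most $\mathbb E_P\phi+o(1)$. Let $Q_0$ be the null with the same random plan, at level $\gamma c$, and no revisions.

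Let $\ell$ be the likelihood ratio of on against off, computed from $N_2$ over the opening of a cell. In an on cell,
$$\log\ell=\tfrac12\gamma^2\lambda'\kappa+\gamma\sqrt{\lambda'\kappa}\,\xi=(\lambda'/\lambda+o_{\mathbb P}(1))\log(1/\pi).$$
Put $\zeta=(1-\lambda'/\lambda)/2$ and $E=\{\pi'\ell\le\pi^\zeta\}$. Then $E$ has probability tending to one in an on cell.

Put $\delta_1=h\sqrt{\lambda'/m}$ and $\delta_2=h\sqrt{(1-\lambda')/m}$. Let $q$ be $\delta_1(X-\psi_b(X))$ truncated to $[-\frac12,\frac12]$, with positive and negative parts $q_+$ and $q_-$. Define $Q$ from $Q_0$ by the following rule. It is applied at the end of each opening, when $E$ occurs, and it fixes the state for the rest of the cell.

- A cell that is on is switched off with probability $q_-$.
- A cell that is off is switched on with probability $\pi'\ell q_+/(1-\pi')$.

The second probability is eventually below one on $E$.

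The number of revisions is binomial. Since $\ell$ has mean one in an off cell and is independent of $X$, the expected number is at most
$$n\pi'\,\mathbb E|q|\le(1+o(1))\sqrt m\;h\sqrt{\lambda'}\;\mathbb E(|\xi|-b)_+ .$$
If $\rho=0$, there are no revisions. Otherwise $k\to\infty$, and by (3.1) the expected number is at most $(\sqrt{\lambda'/\lambda}+o(1))k$. So there are at most $k$ revisions with probability tending to one. Suppressing any further ones gives a law in $\mathcal H_k$ within $o(1)$ of $Q$ in total variation.

**Step 4: the distance from $P$ to $Q$.** Let the tester also observe the state $I\in\{0,1\}$ of each cell after its opening. This can only increase power.

Under $Q_0$, the opening and $I$ have joint density $\pi'\ell$ at $I=1$ and $1-\pi'$ at $I=0$, relative to Wiener measure. Under $Q$ these become $\pi'\ell(1+q\mathbf 1_E)$ and $1-\pi'-\pi'\ell q\mathbf 1_E$. Given $I$, the rest of the cell has the same law under $Q$ and $Q_0$. Thus $P$ and $Q$ are product measures whose densities per cell, relative to $Q_0$, are $1+g_P$ and $1+g_Q$, where
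$$g_P=I\big(e^{\delta_1X+\delta_2R-h^2/(2m)}-1\big),\qquad g_Q=q\mathbf 1_E\Big(I-(1-I)\frac{\pi'\ell}{1-\pi'}\Big).$$

Put $f_P=I(\delta_1X+\delta_2R)$ and $f_Q=I\delta_1(X-\psi_b(X))$, and take expectations under $Q_0$. Then $n\mathbb E(g_P-f_P)^2=O(1/m)$.

On $\{I=1\}$, the contribution to $n\mathbb E(g_Q-f_Q)^2$ vanishes, because $E$ has probability tending to one and the truncation is asymptotically inactive. On $\{I=0\}$, use $\pi'\ell\le\pi^\zeta$ on $E$ and the fact that $\ell$ has mean one. The contribution is at most
$$\frac{n\pi'\pi^\zeta\,\mathbb Eq^2}{1-\pi'}=O(\pi^\zeta)\to0.$$
In other words, the altered openings are hidden among the off cells.

For both pairs $(g,f)$, the variables have mean zero, $n\mathbb Ef^2$ converges and $n\mathbb Ef^4\to0$. It follows that $\sum_j(g_j-f_j)$, $\sum_jg_j^2-n\mathbb Ef^2$ and $\max_j|g_j|$ tend to zero in probability. Hence
$$\sum_j\log(1+g_j)=\sum_jf_j-\tfrac n2\mathbb Ef^2+o_{\mathbb P}(1).$$
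By Lyapunov's theorem and Le Cam's third lemma, $\log(dP/dQ)\Rightarrow\mathscr N(\Gamma'/2,\Gamma')$ under $P$, where
$$\Gamma'=\lim n\mathbb E(f_P-f_Q)^2=h^2\{1-\lambda'+\lambda'\,\mathbb E\psi_b(\xi)^2\}.$$
Apply Lemma A.1 and let $\lambda'\uparrow\lambda$. $\square$

### A.3 Proof of Corollary 3.1

(i) Under $\mathcal H_0$, the processes $N_1$ and $N_2$ are independent, so the size is $\alpha$. Under the alternative, the bounds in Step 2 apply with more room to increments over whole cells. All but $o(m)$ of the first $m$ complier cells exceed $x$, and only $o(m)$ non-complier cells do. So all but $o(m)$ of the kept cells are compliers, and the conditional noncentrality tends to $h$.

(ii) Suppose that the size stays below some $\alpha'<1$ along a subsequence. Theorem 3.1 then gives $h-\sqrt\Gamma\le z+\Phi^{-1}(\alpha')$ for every $h$. If $\rho=\infty$, the left side is $h(1-\sqrt{1-\lambda})$, which is unbounded. If $0<\rho<\infty$, then $b\to\infty$ as $h\to\infty$, and
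$$h-\sqrt\Gamma\ge\frac{h^2-\Gamma}{2h}=\frac{h\lambda}2\,\mathbb E(\xi^2-b^2)_+\ge h\lambda b\,\mathbb E(|\xi|-b)_+=\sqrt\lambda\,\rho\,b\to\infty .$$
Both cases give a contradiction. $\square$

### A.4 Proof of Theorem 4.1

**Part (i).** If $\sigma$ is not reached before time one, spend the remaining variance on an independent extension of $B_1$. Then $\int w\,dB_1$ has quadratic variation exactly one. By time change it is standard normal, for every adapted $\theta$. This proves the size claim.

Next let $\theta\ge c\mathbf 1_S$. Some grid direction $a_*$ makes an angle of at most $1/\mu$ with $a$. The drift of $a_*'y$ is then at least $(1-\frac1{2\mu^2})c\mathbf 1_S$. The functional $F$ is increasing and $\mu$-Lipschitz in the drift. Lemma A.2 therefore gives, uniformly,
$$\log L(1)\ge F(a_*'y)-\log\lceil4\mu\rceil\ge\Lambda/2-O_{\mathbb P}(\mu).$$
Since $\mu=o(\sqrt{\Lambda\mu})$, we have $r(1)<1$, and so $\sigma<1$, with probability tending to one.

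The next calculation is in the spirit of stochastic proofs of Gaussian isoperimetry (Barthe and Maurey, 2000). Put $\omega=f\sqrt{V/r}$, so that $|\omega|=w$ before $\sigma$. We have $dr=-2f'dy+|f|^2dt$ and $dV=-V|f|^2r^{-1}dt$. Itô's formula gives
$$d\sqrt{Vr}=-\omega'dy-\tfrac12\sqrt V\,r^{-3/2}|f|^2dt=-\omega'dy+r^{-1/2}\,d\sqrt V .$$
Up to $\sigma$ we have $r\ge1$, and $V$ decreases from one. Also $r(\sigma)=1$. Hence, on $\{\sigma<1\}$,
$$\int_0^\sigma\omega'dy\ge\sqrt{r(0)}-\sqrt{V(\sigma)}-\big(1-\sqrt{V(\sigma)}\big)=\sqrt{r(0)}-1 .$$
Since $\theta\ge0$ and $w\ge0$,
$$\int_0^1w\theta\ge\int_0^\sigma\theta\,a'\omega\ge\sqrt{r(0)}-1-\int_0^\sigma\omega'dW .$$
The last integral has second moment at most one, and $r(0)/\Lambda\to1$. This proves (i).

**Part (ii).** Attainment follows from (i), because $\int w\,dN_1=\delta\int w\theta+\int w\,dB_1$.

For the converse, let $P$ be the alternative with $S\sim\Pi$. We identify $S$ with $\theta=c\mathbf 1_S$. Let $\hat\theta$ be the posterior mean of $\theta$ in real time, and let $\hat B_1,\hat B_2$ be the innovations of $N_1,N_2$. By the filtering fact,
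$$F(\delta N_1+\gamma N_2)=\int\hat\theta\,d(\delta\hat B_1+\gamma\hat B_2)+\tfrac12\int\hat\theta^2 .$$
The left side is $\Lambda/2+O_{\mathbb P}(\mu)$ by Lemma A.2. The stochastic integral has variance at most $\mu^2$. Therefore
$$\delta^2\int\hat\theta^2\to h^2\quad\text{in }P\text{-probability}.\tag{A.1}$$

*Construction of the null.* We resample the plan so that its conditional law tracks the posterior under $P$. This resembles the selection step of a particle filter (Del Moral, 2004).

Choose $\eta\to0$ so slowly that (4.2) still holds with $\eta k$ in place of $k$. Use grid points $t_j$ of mesh $\Delta=\eta^2/(\delta\mu c)^2$, where the last interval may be shorter. Let $p_j$ be the $P$-posterior of $\theta$ given $y$ up to $t_j$. For $t\in(t_j,t_{j+1}]$, let $p^-_t$ be $p_j$ updated by the increments of $N_2$ alone on $[t_j,t]$. Let $\tilde\theta(t)$ be the mean of $\theta(t)$ under $p_t^-$. All of these are functionals of $y$.

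Under $Q$, $\beta=\beta_0$, and the initial plan is $\gamma\theta$ with $\theta\sim\Pi$. At each $t_j$ with $j\ge1$, redraw $\theta$ using the maximal coupling from $p^-_{t_j}$ to $p_j$.

Under $Q$, the increments of $N_1$ over a grid interval carry no information on the current plan. By induction, the plan has conditional law $p^-_{t_j}$ just before $t_j$ and $p_j$ just after. Given $y$ up to $t_j$, it changes with probability $d_j=\mathrm{TV}(p^-_{t_j},p_j)$. The density of $y$ under $Q$ is $\exp(\gamma\int\tilde\theta\,dN_2-\frac12\gamma^2\int\tilde\theta^2)$. Consequently
$$\log\frac{dP}{dQ}=\delta\int\hat\theta\,d\hat B_1+\frac{\delta^2}2\int\hat\theta^2+\gamma\int(\hat\theta-\tilde\theta)\,d\hat B_2+\frac{\gamma^2}2\int(\hat\theta-\tilde\theta)^2.\tag{A.2}$$

*The last two terms vanish.* Work under $P$, and condition on $y$ up to $t_j$ and on $N_2$ up to $t$. Then $\theta\sim p^-_t$. Given $\theta$, the increments of $N_1$ on $[t_j,t]$ have the law $K_\theta$ of a Brownian motion with drift $\delta\theta$. Let $\bar K$ be the mixture of these laws. Bayes' rule gives
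$$\hat\theta(t)-\tilde\theta(t)=\sum_\theta p^-_t(\theta)\,\theta(t)\Big(\frac{dK_\theta}{d\bar K}-1\Big).$$
By convexity, $\chi^2(K_\theta\|\bar K)\le\max_{\theta'}\chi^2(K_\theta\|K_{\theta'})\le e^{\delta^2c^2\Delta}-1$. The Cauchy–Schwarz inequality then yields
$$\mathbb E_P\int(\hat\theta-\tilde\theta)^2\le\mu^2\big(e^{\eta^2/\mu^2}-1\big)\to0 .$$
By (A.1), (A.2) and the martingale central limit theorem, $\log(dP/dQ)\Rightarrow\mathscr N(h^2/2,h^2)$ under $P$. In particular, $Q$ is contiguous to $P$.

*There are few revisions.* Use the same conditioning over the whole interval ending at $t_j$, and let $\|\theta\|_j$ be the $L^2$ norm on that interval. The triangle and Pinsker inequalities give
$$\mathbb E_Pd_j=\mathbb E_P\sum_\theta p^-_{t_j}(\theta)\,\mathrm{TV}(K_\theta,\bar K)\le2\,\mathbb E_P\sum_\theta p^-_{t_j}(\theta)\,\mathrm{TV}(K_\theta,K_0)\le\delta\,\mathbb E_P\|\theta\|_j .$$
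Each $S$ meets at most $\pi/\Delta+2m$ grid intervals in positive measure. So
$$\mathbb E_P\sum_jd_j\le\delta c\sqrt\Delta\,\Big(\frac\pi\Delta+2m\Big)=\frac{\delta^2\mu^3}\eta+\frac{2m\eta}\mu=o(k).$$
Hence there is a sequence $k'=o(k)$ with $P(\sum d_j>k')\to0$. By contiguity, the same holds under $Q$.

Under $Q$, the expected number of changes at indices $j$ with $d_1+\dots+d_j\le k'$ is at most $k'$. The probability of more than $k$ changes is thus at most $k'/k+o(1)\to0$. Suppressing changes after the $k$th gives a law in $\mathcal H_k$ within $o(1)$ of $Q$. Lemma A.1 completes the proof. $\square$

### A.5 Proof of Proposition 4.1

Here $\mu^2=m\kappa$.

*Lower bound.* Let $J=\lceil\kappa\rceil$. Round the endpoints of each interval of $S$ inward to the grid of mesh $\epsilon/J$, and call the result $S'$. Then $\|c\mathbf 1_S-c\mathbf 1_{S'}\|^2\le2m$.

The set $S'$ is determined by at most $m$ starting points among $Jm/\pi$ values, and by at most $m$ cumulative lengths among $Jm$ values. The number of such sets is therefore at most $\mathcal N=(eJ/\pi)^m(eJ)^m$.

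Let $\bar P$ be the uniform mixture of the laws $P_{S'}$. Every mutual information is at most
$$\sup_S\mathrm{KL}(P_S\|\bar P)\le\log\mathcal N+m.$$
So $2C\le2m\log(1/\pi)+O(m\log\kappa)$. Together with $\Lambda\ge0$, this gives the lower bound.

*Upper bound.* Split $[0,1]$ into $m$ equal blocks. In each block, choose independently and uniformly one of $K=\lfloor1/\pi\rfloor$ disjoint intervals of length $\epsilon$. Use this prior in (4.1). Applying Jensen's inequality to the $K-1$ intervals not chosen,
$$\Lambda\le2m\,\mathbb E\log\big(1+e^{\kappa/2-\log K+\sqrt\kappa\,\xi}\big)\le2m\big\{\log2+(\kappa/2-\log K)_++\sqrt\kappa\big\}.$$
Finally, $\log K\ge\log(1/\pi)-\log2$. $\square$

### A.6 Proof of Theorem 4.2

**Parts (ii) and (iii).** The family contains all unions of at least $m$ cells. Theorem 3.1 therefore gives (iii), and with it the converse in (ii).

For attainment in (ii), note that every $S\in\mathcal S$ contains a member of $\mathcal S(\epsilon,\pi)$. Indeed, take its intervals in order until their total length reaches $\pi$. At most $m$ are needed, and they can be shortened to total length $\pi$ while each keeps length at least $\epsilon$. Now apply Theorem 4.1(i) to $\mathcal S(\epsilon,\pi)$, for which $\Lambda/\mu^2\to1-\lambda$ by Proposition 4.1.

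**Part (i).** The converse is the oracle bound. For attainment, fix $b\in(0,\infty)$ and an integer $J>12$ with $(J-2)^2>\lambda J(J-1)$.

Divide time into subcells of length $\epsilon/J$. A *window* consists of $J-1$ consecutive subcells. It is *flagged* if the increment of $N_2$ over it exceeds $c\epsilon(J-2)/J$. A subcell is *selected* if it lies in a flagged window.

Let $X_i$ be the standardized increment of $N_1$ over subcell $i$, and put $m''=(J-3)m$. Let $\mathcal T$ be the sum of $\psi_b(X_i)$ over the first $m''$ selected subcells, divided by $\sqrt{m''}$. Reject if at least $m''$ subcells are selected and $\mathcal T>z\{\mathbb E\psi_b(\xi)^2\}^{1/2}$.

*Size.* Append fictitious selected subcells, as in Step 1 above. For each $i$, define a counterfactual selection by following, from the start of subcell $i$ onward, the plan then in force. It agrees with the actual selection unless a revision occurs within the next $\epsilon$ units of time. So the two selections differ for at most $kJ$ subcells.

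Let $\mathcal T^0$ be the statistic based on the counterfactual selection. Changing one indicator inserts at most one term and deletes at most one. Hence $|\mathcal T-\mathcal T^0|\le2bkJ/\sqrt{m''}\to0$.

In the filtration $\mathscr F_t\vee\sigma(B_2)$, the process $B_1$ is still a Brownian motion, and the counterfactual selection of a subcell is known at its start. So $\mathcal T^0$ is a normalized sum of $m''$ independent copies of $\psi_b(\xi)$. The size is at most $\alpha+o(1)$.

*Power.* Consider the subcells that end by the time $S$ has accumulated measure $\pi$. At least $(J-2)m$ of them lie inside $S$. Each of these lies in a window inside $S$, which is flagged with probability tending to one.

The subcells in this range that are not inside $S$ fall into two groups. At most $8(m+1)$ are within distance $2\epsilon/J$ of $S$. Any other can be selected only through a window of one of two types.

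- The window meets $S$, in measure at most $(J-3)\epsilon/J$. There are $O(Jm)$ such windows, and each is flagged with probability $o(1)$.
- The window is disjoint from $S$. There are at most $Jm/\pi$ such windows. Each is flagged with probability at most $\exp\{-\kappa(J-2)^2/(2J(J-1))\}=o(\pi)$.

With probability tending to one, uniformly in $S$, at least $m''$ subcells in this range are therefore selected, and at most $9m$ of the first $m''$ are not inside $S$.

Given $N_2$, the $X_i$ are independent normal variables. Their means lie in $[0,h/\sqrt{Jm}]$ and equal the upper value inside $S$. So $\mathcal T$ is asymptotically normal, with variance $\mathbb E\psi_b(\xi)^2$ and mean at least
$$h\,\frac{J-12}{\sqrt{J(J-3)}}\;\mathbb E\xi\psi_b(\xi)-o(1).$$
As $J,b\to\infty$, the resulting noncentrality tends to $h$. Letting $J$ and $b$ diverge slowly along the sequence of designs completes the proof. $\square$
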